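# On the Largest Possible Gain from Equivariance, Locality and Weight Sharing in One Hidden Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite symmetry group $G$ is commonly expected to be worth at most a factor $|G|$ in sample size. We examine this expectation for norm-bounded ReLU networks with one group convolution and average pooling. For these networks, Behboodi and Cesa proved a Rademacher complexity bound that does not depend on $G$ and is tight on worst-case data. We ask how far it can be improved on the most favorable data. For Abelian groups, the largest gain in sample size is $\Theta(|G|)$. For general groups and $m$ samples it is $O(|G|\log m)$, and dihedral groups attain this up to a factor $\log\log m$. Each finite group has a gain bounded independently of $m$, but no polynomial in $|G|$ bounds it: some groups gain $|G|^{\Omega(\log|G|)}$. With local filters, no bound independent of $m$ exists. For a filter shared between two disjoint patches, the largest gain is $\Theta(\log m/\log\log m)$.

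## 1 Introduction

A network that is invariant under a finite group $G$ sees each training point together with its $|G|$ transformed copies. At best, it seems, these copies could be as useful as independent samples. The generalization error should then drop by at most $\sqrt{|G|}$, and several results for kernel methods agree with this picture.

Behboodi and Cesa [BC24] study the question for networks with one hidden layer. Suppose the two layers have Euclidean norms at most $M_1$ and $M_2$, and the inputs have norm at most $b_x$. They show that the Rademacher complexity is $O(b_xM_1M_2/\sqrt m)$ for every group, and give a distribution on which this is tight. They also obtain bounds for weight sharing and local filters. A benefit of equivariance over their bound must therefore come from the data. This paper asks how large that benefit can be.

**Contributions.** We say that a sample has *gain* $\Gamma$ if its Rademacher complexity equals the bound of [BC24] with $m$ replaced by $\Gamma m$. We bound the gain on every sample, and we construct invariant distributions on which it is large. All proofs are in the appendix.

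| Architecture | Largest gain | Result |
|---|---|---|
| Abelian group | $\Theta(\lvert G\rvert)$ | Theorem 4.1 |
| Any finite group | $O(\lvert G\rvert\log m)$, and bounded as $m\to\infty$ | Theorems 4.1, 4.2 |
| Dihedral groups, large $m$ | $\Omega(\lvert G\rvert^2)$ | Theorem 5.1 |
| A family of 2-groups, large $m$ | $\lvert G\rvert^{\Omega(\log\lvert G\rvert)}$ | Theorem 5.2 |
| One filter on two disjoint patches | $\Theta(\log m/\log\log m)$ | Theorem 6.2 |

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{2\to2}$ for the spectral norm, and $\sigma(t)=\max(t,0)$. We set $\widehat v=v/\|v\|$, with $\widehat 0=0$. The projection onto the orthogonal complement of a subspace $e$ is $P_e^\perp$. The $\epsilon_i$ are independent uniform signs. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Preliminaries

**Group convolutional networks.** Let $G$ be a finite group. Inputs and filters are signals $G\to\mathbb R^{c_0}$, on which $G$ acts by translation. One hidden channel, after ReLU and average pooling, computes
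$$f_w(x)=\frac1{|G|}\sum_{g\in G}\sigma(\langle w,gx\rangle).\tag{1}$$
The hypothesis space of [BC24] is
$$\mathcal H=\Big\{\sum_{j=1}^{c_1}u_jf_{w_j}:\ \|u\|\le M_1,\ \sum_j\|w_j\|^2\le M_2^2\Big\}.$$

Formula (1) makes sense for any orthogonal representation of $G$, and we use this freely. Such a representation is an invariant subspace of a space of signals with enough channels, and projecting $w$ onto that subspace does not change $f_w$ on it. All our examples are therefore instances of the architecture above.

**Rademacher complexity.** Let $S=(x_1,\dots,x_m)$. By homogeneity and the Cauchy–Schwarz inequality, for every width $c_1\ge1$,
$$\mathcal R_S(\mathcal H):=\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_i\epsilon_ih(x_i)=\frac{M_1M_2}{m}\,\mathsf R_S,\qquad \mathsf R_S:=\mathbb E\sup_{\|w\|\le1}\Big|\sum_i\epsilon_if_w(x_i)\Big|.$$
For i.i.d. data and a 1-Lipschitz loss, the expected largest gap between test and training error is at most $2\,\mathbb E\mathcal R_S(\mathcal H)$. For the loss $-yh(x)$ with random sign labels, it equals $\mathbb E\mathcal R_S(\mathcal H)$. Our upper and lower bounds thus both transfer to this gap.

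**The gain.** For a sample with $Q:=\sum_i\|x_i\|^2>0$, define $\Gamma_S=Q/\mathsf R_S^2$. With $b_x^2=Q/m$, this says
$$\mathcal R_S(\mathcal H)=\frac{b_xM_1M_2}{\sqrt{\Gamma_S\,m}}.$$
For the trivial group, that is, for fully connected networks, $1/4\le\Gamma_S\le8$ on every sample (Appendix A). Up to constants, $\Gamma_S$ is therefore also the gain over a fully connected network on the same data.

Let $\Gamma(G,m)$ be the supremum of $\Gamma_S$ over all $c_0$ and all samples of size $m$, and let $\Gamma(G)=\sup_m\Gamma(G,m)$.

## 3 Related Works

**Norm-based bounds.** Dimension-free bounds for fully connected and convolutional networks appear in [GRS18, VSS22], and [BC24] treats group convolutions. The lower bounds in these papers use specially chosen data, so they do not limit data-dependent improvements.

**Gains from invariance.** A factor $\sqrt{|G|}$ in the error appears in the covering bounds of [SGSR17]. For kernel methods, gains in sample size of up to $|G|$ are proved in [MMM21, BVB21, TJ23]. For a nonnegative kernel $k$, the ceiling $|G|$ is easy to see, because $|G|^{-1}\sum_gk(x,gx)\ge k(x,x)/|G|$. This covers the kernel of ReLU random features.

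Group averaging does not increase Rademacher complexity [CDL20, EZ21, YZ25]. Yang and Zhu [YZ25] remark that a reduction depending on $|G|$ may be expected under distributional assumptions. The closest limit on the reduction that we know is due to Elesedy and Zaidi [EZ21]. They bound it by the complexity of the non-invariant part of the class, which gives no bound in terms of $G$. No such bound holds for general classes, since averaging can annihilate a class of linear functions.

**Ideas used from elsewhere.** At a point with a nontrivial stabilizer, a differentiable invariant function has zero derivative in some directions. This fact and related ones rule out bi-Lipschitz invariants in [CIM24, AGA+23]. Our examples use it at many scales at once. The scales are arranged as in the ellipsoids on which single-scale entropy bounds fail [Tal21]. The vectors used for Theorem 5.2 are the graph states of quantum information theory [HEB04].

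## 4 Lower Bounds on Every Sample for Equivariant Networks

**Theorem 4.1.** *For every finite group $G$ and every $m\ge1$,*
$$|G|\le\Gamma(G,m)\le C|G|\log(2m).$$
*If $G$ is Abelian, then $\Gamma(G,m)\le2048\,|G|$.*

The proof is in Appendix B.2. For an Abelian group, the theorem gives
$$\frac{c\,b_xM_1M_2}{\sqrt{|G|\,m}}\le\mathcal R_S(\mathcal H)\le\frac{2b_xM_1M_2}{\sqrt m}$$
on every sample, and both ends are attained up to constants. No assumption on the data, whether invariance, band-limitedness or any other, can improve the bound of [BC24] by more than $O(\sqrt{|G|})$.

For a fixed non-Abelian group, the dependence on $m$ eventually stops.

**Theorem 4.2.** *For every finite group $G$, we have $\Gamma(G)<\infty$.*

The proof, in Appendix B.3, uses compactness and gives no explicit constant. The next section shows that the constant can be very large.

## 5 Gains Beyond the Group Size

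Call a distribution *admissible* if it is $G$-invariant and $1\le\|x\|\le2$ almost surely. In this section, $S$ is an i.i.d. sample of size $m$. We begin with the cyclic groups $C_N$ and dihedral groups $D_N$, the two families used in the experiments of [BC24].

**Theorem 5.1.** *Let $G=D_N$.*

*(a) If $N$ is an odd prime and $2\le J\le N$ is an integer, there is an admissible distribution such that*
$$\mathbb E\mathcal R_S(\mathcal H)\le\frac{CM_1M_2}{\sqrt{NJm}}\qquad\text{for all }m\ge N^{CJ}.$$

*(b) For every $N\ge3$, there is an admissible distribution such that $\mathbb E\mathcal R_S(\mathcal H)\le CM_1M_2/(N\sqrt m)$ for all large $m$. On every sample from this distribution, the networks built on the subgroup $C_N$ have Rademacher complexity at least $cM_1M_2/\sqrt m$.*

Take $J=N$ in (a), with $N$ a prime of order $\log m/\log\log m$. Together with Theorem 4.1, this gives, for $m\ge16$,
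$$c\,\frac{\log m}{\log\log m}\le\sup_G\frac{\Gamma(G,m)}{|G|}\le C\log m.$$
In (b), the $N$ rotations gain only a constant factor. Adding a reflection doubles the group and gains a factor of order at least $N^2$.

**Theorem 5.2.** *For every $k\ge1$, there is a group $G$ of order $2^{2k+1}$ and an admissible distribution such that, for all large $m$,*
$$\mathbb E\mathcal R_S(\mathcal H)\le\frac{CM_1M_2}{\sqrt m}\,|G|^{-(\log_2|G|)/16}.$$
*In particular, $\Gamma(G)\ge c\,|G|^{(\log_2|G|)/8}$.*

Both theorems are proved in Appendix C.

**The mechanism.** Pooling over a reflection produces the sum
$$\sigma(b+a)+\sigma(b-a)=b+\max(|a|,|b|),\tag{2}$$
where $b$ and $a$ are the responses to the even and odd parts of the input. When $|b|\ge|a|$, the sum does not depend on $a$. We say that $b$ *masks* $a$.

We split the channels into $J$ blocks of rapidly growing size. Each input has a large odd part in one block and a tiny even part in all earlier blocks. Since its own block is so much larger, the odd part produces the smaller response. A filter that uses one block therefore masks the later ones. A fully connected neuron fits noise in all $J$ blocks at once, while the pooled filter fits noise in only one.

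A filter can escape by being odd itself, since it then ignores the even part. For an Abelian group, one filter can be an eigenvector of every group element. In our non-Abelian examples, there are many different symmetries, and a filter can match only one of them.

**Size of the examples.** The sample sizes in these examples are exponentially large. By Theorem 4.1 this is necessary: a gain of $J|G|$ requires $\log(2m)\ge cJ$.

## 6 Bounds for Weight Sharing and Local Filters

The weight-sharing and local architectures of [BC24] both have hidden channels of the form
$$f_w(x)=\frac1n\sum_{l=1}^n\sigma(\langle w,x^{(l)}\rangle),\tag{3}$$
where the *views* $x^{(l)}$ are fixed linear images of $x$. For weight sharing they are given by the sharing matrices, and for local filters they are the patches. We define $\mathsf R_S$ and $\Gamma_S$ as before.

**Proposition 6.1.** *Let $Q'=\frac1n\sum_{i,l}\|x_i^{(l)}\|^2$. For all views and all samples,*
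$$\frac{c\sqrt{Q'}}{n\sqrt{\log(2mn)}}\le\mathsf R_S\le2\sqrt{Q'}.$$

The upper bound is, up to a constant, that of [BC24] for orthogonal weight sharing and for local filters. The lower bound, proved in Appendix B.2, shows that for a fixed number of views only a logarithmic improvement is possible. Such an improvement already occurs in the smallest local architecture.

**Theorem 6.2.** *Let $G=C_2$ and let the filters be supported on one group element, so that the views are the two disjoint patches of $x=(x^{(1)},x^{(2)})$. For every $m\ge16$, the supremum of $\Gamma_S$ over all $c_0$ and all samples of size $m$ is*
$$\Theta\Big(\frac{\log m}{\log\log m}\Big).$$

The proof is in Appendices B.4 and C.3.

**Locality and weight sharing interact.** With full-size filters on $C_2$, the gain is bounded by Theorem 4.1. With a separate filter for each patch it is also bounded, because $f_w(x)-f_{-w}(x)=\frac12\langle w,x\rangle$. Each design choice alone gains at most a constant, while their combination has unbounded gain.

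## 7 Conclusion

For Abelian groups, favorable data can improve the bound of [BC24] by a factor of order $\sqrt{|G|}$ and no more. For general finite groups, the improvement is $O(\sqrt{|G|\log m})$, and no polynomial in $|G|$ can replace the logarithm.

Two gaps remain. The upper and lower bounds on $\sup_G\Gamma(G,m)/|G|$ differ by a factor $\log\log m$. We also do not know whether $\Gamma(G)\le|G|^{O(\log|G|)}$ for all groups. Our results concern uniform convergence with ReLU and average pooling, and make no claim about a particular training algorithm.

## A Mathematical Preliminaries

**(F1) Contraction** [MZ03]. For bounded functions $t_0,\dots,t_m$ on any index set,
$$\mathbb E\sup_w\Big[t_0(w)+\sum_i\epsilon_i\sigma(t_i(w))\Big]\le\mathbb E\sup_w\Big[t_0(w)+\sum_i\epsilon_it_i(w)\Big].$$
In particular, $\mathbb E\sup_{\|w\|\le1}\sum_i\epsilon_i\sigma(\langle w,x_i\rangle)\le\sqrt Q$. With absolute values, the bound is $2\sqrt Q$.

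**(F2) Khinchin–Kahane inequality** [LO94]. If $Z$ is the norm of $\sum_i\epsilon_iv_i$ in any normed space, then $\mathbb EZ^2\le2(\mathbb EZ)^2$.

**(F3) Variance of suprema** [BLM13, Chapter 11]. Let $\xi_1,\dots,\xi_m$ be i.i.d., and let the functions $\phi$ in a separable class satisfy $|\phi|\le2$ and $\mathbb E\phi^2\le s^2$. Then $Z=\sup_\phi\sum_i\epsilon_i\phi(\xi_i)$ has $\operatorname{Var}Z\le ms^2+4\,\mathbb EZ$.

**(F4) Parametric classes** [vdV98, Example 19.7 and Lemma 19.36]. Let $w$ range over a subset of the unit ball of $\mathbb R^P$. Suppose $|\phi_w|\le1$, $|\phi_w-\phi_{w'}|\le3\|w-w'\|$ and $\mathbb E\phi_w^2\le s^2\le1$. Then
$$\mathbb E\sup_w\Big|\sum_i\epsilon_i\phi_w(\xi_i)\Big|\le C\Big(s\sqrt{mP\log(3/s)}+P\log(3/s)\Big).$$

**(F5) Balls and spheres.** If $b$ is uniform in the unit ball of $\mathbb R^D$ and $z\neq0$, then $\mathbb P(|\langle z,b\rangle|\le s\|z\|)\le2s\sqrt D$. If $a$ is uniform on the unit sphere of $\mathbb R^D$ and $\|W\|\le1$, then $\mathbb E\|Wa\|^2\le1/D$ and $\mathbb E\|Wa\|^4\le3/D^2$.

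Applying (F1) to each view gives the upper bound in Proposition 6.1. For the trivial group, $f_w(x)-f_{-w}(x)=\langle w,x\rangle$, so (F1) and (F2) give $\sqrt{Q/8}\le\mathsf R_S\le2\sqrt Q$.

## B Proofs of the Lower Bounds

We use the general form (3). For group convolution, $n=|G|$ and the views are the translates $gx$. Put
$$Z=\sup_{\|w\|\le1}\Big|\sum_i\epsilon_if_w(x_i)\Big|,\qquad \Sigma_i=\frac1n\sum_lx_i^{(l)}x_i^{(l)\top},\qquad\Sigma=\sum_i\Sigma_i.$$
Applying one matrix $F$ with $\|F\|_{2\to2}\le1$ to all views cannot increase $\mathsf R_S$, since it amounts to replacing $w$ by $F^\top w$.

### B.1 Random Gaussian filters

**Lemma B.1.** *Let $0<\alpha\le1/4$, and let the matrices $A_0\neq0$ and $B_1,\dots,B_m$ satisfy $\sum_iB_i^\top B_i\preceq\alpha^2A_0^\top A_0$. Then*
$$4\|A_0\|\,\mathsf R_S\ge\frac1n\sum_{i,l}\Big(\big\langle B_ix_i^{(l)},\widehat{A_0x_i^{(l)}}\big\rangle-2\alpha\big\|B_ix_i^{(l)}\big\|\Big).$$

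*Proof.* For any matrix $A$, take $w=A^\top\zeta$ with $\zeta$ standard Gaussian. Then $\mathbb E_\zeta\sigma(\langle w,x\rangle)=\|Ax\|/\sqrt{2\pi}$ and $\mathbb E_\zeta\|w\|\le\|A\|$. Hence, for every choice of signs,
$$\Big|\frac1n\sum_{i,l}\epsilon_i\|Ax_i^{(l)}\|\Big|\le\sqrt{2\pi}\,\|A\|\,Z.\tag{4}$$
Choose $A=A_0+\sum_j\epsilon_jB_j$. Then $\mathbb E\|A\|^2\le(1+\alpha^2)\|A_0\|^2$. By Cauchy–Schwarz and (F2), the right side of (4) has expectation at most $4\|A_0\|\mathsf R_S$.

For the left side, fix $i$ and a vector $x$ with $A_0x\ne0$. Put $r_t=tB_ix+\sum_{j\ne i}\epsilon_jB_jx$. Then
$$\mathbb E\,\epsilon_i\|Ax\|=\frac12\int_{-1}^1\mathbb E\big\langle B_ix,\widehat{A_0x+r_t}\big\rangle\,dt\ge\langle B_ix,\widehat{A_0x}\rangle-2\alpha\|B_ix\|.$$
Here we used $\|\widehat{a+r}-\widehat a\|\le2\|r\|/\|a\|$ and $\mathbb E\|r_t\|\le\alpha\|A_0x\|$. If $A_0x=0$, then every $B_jx$ vanishes and both sides are zero. Summing over the views proves the lemma. ∎

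### B.2 Proof of Theorem 4.1 and Proposition 6.1

**A gain of $|G|$ is always available.** Let every $x_i$ be the indicator of the identity, with $c_0=1$. Then $f_w(x_i)\le|G|^{-1/2}$ for $\|w\|\le1$, and this value does not depend on $i$. Hence $\mathsf R_S\le\sqrt{m/|G|}$.

**Abelian groups.** Suppose first that $G$ acts by scalars on $\mathbb K^D$, where $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Take $\alpha=1/4$ and
$$A_0=\Big(\sum_ix_ix_i^*\Big)^{1/2},\qquad B_i=\alpha\,\widehat{A_0x_i}\,x_i^*.$$
Then $\sum_i\|B_ix\|^2=\alpha^2\|A_0x\|^2$ for all $x$. Viewed as a real matrix, $A_0$ has $\|A_0\|^2\le2Q$. Each view of $x_i$ is a unit scalar times $x_i$, so its summand in Lemma B.1 equals $\alpha(1-2\alpha)\|x_i\|^2=\|x_i\|^2/8$. Therefore
$$\mathsf R_S^2\ge Q/2048.\tag{5}$$

An orthogonal representation of an Abelian group is an orthogonal sum of at most $|G|$ invariant subspaces of this kind. Project the sample onto one that carries at least $Q/|G|$ of the squared norm, and apply (5).

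**Reduction to a flat spectrum.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\Sigma$. There are at most $mn$ of them. Fix $\lambda=\lambda_k$, and let $P$ be the spectral projection of $\Sigma$ for $[\lambda,\infty)$. Its rank $k'$ is at least $k$.

Apply the contraction $F=\sqrt\lambda\,\Sigma^{-1/2}P$ to all views. Afterwards $\Sigma=\lambda P$, and all views lie in the range of $P$. For group convolution, $F$ commutes with $G$, so the new views are the translates of the new inputs $Fx_i$. In both cases below we use Lemma B.1 with $A_0=P$.

**General groups.** After the reduction, discard the inputs that are zero. Let $P_i$ be the spectral projection of $\Sigma_i$ for the eigenvalues that are at least $\|x_i\|^2/(2n)$. It commutes with $G$. Since $\Sigma_i$ has rank at most $n$ and trace $\|x_i\|^2$,
$$\|P_igx_i\|^2=\operatorname{Tr}(P_i\Sigma_i)\ge\|x_i\|^2/2\qquad\text{for all }g.$$
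Take $\alpha=1/8$ and $B_i=\alpha\|x_i\|P_i/\sqrt{2n\lambda}$. Then $B_i^2\preceq\alpha^2\Sigma_i/\lambda$, so the lemma applies and gives
$$4\sqrt{k'}\,\mathsf R_S\ge\frac{\alpha(1/2-2\alpha)}{\sqrt{2n\lambda}}\,k'\lambda.$$
Thus $k\lambda_k\le Cn\,\mathsf R_S^2$ for every $k$.

Next, apply (4) to the original sample, with $A$ the projection onto the top eigenspace of $\Sigma$. It commutes with $G$, and $\sum_i\|Ax_i\|^2=\lambda_1\|A\|^2$. By (F2), $\lambda_1\le4\pi\mathsf R_S^2$. Consequently
$$Q=\sum_k\lambda_k\le n\lambda_1+\sum_{n<k\le mn}\frac{Cn\,\mathsf R_S^2}{k}\le Cn\log(2m)\,\mathsf R_S^2.$$
This proves Theorem 4.1. ∎

**Arbitrary views.** After the reduction, take $\alpha=1/(4\sqrt n)$ and $B_i=\alpha(\Sigma_i/\lambda)^{1/2}$. For a view $x$ of $x_i$, we have $\Sigma_i\succeq xx^\top/n$. The square root is operator monotone, so $\langle\Sigma_i^{1/2}x,\widehat x\rangle\ge\|x\|^2/\sqrt n$. Also,
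$$\frac1n\sum_l\|\Sigma_i^{1/2}x_i^{(l)}\|\le(\operatorname{Tr}\Sigma_i^2)^{1/2}\le\operatorname{Tr}\Sigma_i.$$
The lemma gives $4\sqrt{k'}\,\mathsf R_S\ge\alpha(n^{-1/2}-2\alpha)k'\sqrt\lambda$. Hence $k\lambda_k\le Cn^2\mathsf R_S^2$. Summing $\lambda_k$ over $k\le mn$ proves Proposition 6.1. ∎

### B.3 Proof of Theorem 4.2

Let a finite group $G$ act orthogonally on $\mathbb R^n$. For $u,y\in\mathbb R^n$, and with $\operatorname{sgn}0=0$, put
$$\Phi_u(y)=\frac1{|G|}\sum_g|\langle gu,y\rangle|,\qquad\nabla_u(y)=\frac1{|G|}\sum_g\operatorname{sgn}\langle gu,y\rangle\,gu.$$
Call $y$ *generic* for a finite set $\mathcal U$ if $\langle gu,y\rangle\ne0$ for all $g\in G$ and $u\in\mathcal U$.

**Lemma B.2.** *There is a finite set $\mathcal U\subset\mathbb R^n\setminus\{0\}$ such that $\{\nabla_u(y):u\in\mathcal U\}$ spans $\mathbb R^n$ for every generic $y$.*

*Proof.* Suppose not. Then every finite $\mathcal U$ has a generic $y_{\mathcal U}$ and a unit vector $p_{\mathcal U}$ orthogonal to all $\nabla_u(y_{\mathcal U})$. Order the finite sets by inclusion. By Tychonoff's theorem, the net $(\operatorname{sgn}\langle\cdot,y_{\mathcal U}\rangle,p_{\mathcal U})$ has a cluster point $(s,p)$ under pointwise convergence. Here $\|p\|=1$, the function $s$ is odd and vanishes only at $0$, the set $\{s=1\}$ is convex, and
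$$\sum_gs(gu)\langle gu,p\rangle=0\qquad\text{for all }u.\tag{6}$$

Separating $0$ from $\{s=1\}$ gives a unit vector $q_1$ with $s=\operatorname{sgn}\langle q_1,\cdot\rangle$ outside $q_1^\perp$. Repeat this inside $q_1^\perp$, and so on. We obtain an orthonormal basis $q_1,\dots,q_n$ with
$$s=\sum_j\mathbf 1_{U_j}\operatorname{sgn}\langle q_j,\cdot\rangle,\qquad U_j=\operatorname{span}(q_j,\dots,q_n).$$
Thus (6) reads $\sum_jE_j=0$, where $E_j(u)=\sum_g\mathbf 1_{U_j}(gu)\operatorname{sgn}\langle q_j,gu\rangle\langle gu,p\rangle$.

We show by induction that $E_j=0$ and $\langle q_j,p\rangle=0$. Assume $E_1,\dots,E_{j-1}$ vanish. Let $G_j=\{g:gU_j=U_j\}$, and define on $U_j$
$$F(u)=\sum_{g\in G_j}\operatorname{sgn}\langle q_j,gu\rangle\langle gu,p\rangle.$$
Outside finitely many proper subspaces of $U_j$, we have $E_j=F$ and $E_l=0$ for all $l>j$. So $F=0$ outside these subspaces.

Fix $v\in U_j$ outside them. For every $u\in U_j$,
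$$F(u)=\lim_{t\downarrow0}\tfrac12\big(F(u+tv)+F(u-tv)\big)=0.$$
Grouping the terms of $E_j$ by the cosets $G_jg$ now gives $E_j=0$. Moreover, the mean of $F$ under the standard Gaussian measure on $U_j$ is $|G_j|\sqrt{2/\pi}\,\langle q_j,p\rangle$, so $\langle q_j,p\rangle=0$. This completes the induction and gives $p=0$, a contradiction. ∎

*Proof of Theorem 4.2.* Apply the lemma to the right translations on $\mathbb R^G$, with $n=|G|$. Scale each $u\in\mathcal U$ to have $\ell_1$-norm one, so that $\|\nabla_u(y)\|\le1$. Let $u$ be uniform on $\mathcal U$. There are finitely many sign patterns, so some $\kappa\in(0,1]$, depending only on $G$, satisfies
$$\mathbb E_u\nabla_u(y)\nabla_u(y)^\top\succeq\kappa I\qquad\text{for all generic }y.$$

Define $X_iw=(\langle w,gx_i\rangle)_{g\in G}$ and $w^u=\sum_hu_hh^{-1}w$. Then $\|w^u\|\le\|w\|$ and
$$f_{w^u}(x_i)+f_{-w^u}(x_i)=\Phi_u(X_iw).\tag{7}$$
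Let $\Xi=\sum_iX_i^\top X_i$, which has trace $nQ$. Draw $w_0\sim N(0,\Xi)$ independently of $u$ and the signs. Put
$$v_i=X_i^\top\nabla_u(X_iw_0),\qquad w=w_0+\alpha\sum_j\epsilon_jv_j,\qquad\alpha=(\kappa/8n)^2.$$

Almost surely, $\langle gu,X_iw_0\rangle$ vanishes only when $X_i^\top gu=0$. Replacing $X_iw_0$ by a nearby generic point therefore leaves $v_i$ unchanged for all $u$. Hence $\mathbb E\|v_i\|^2\ge\kappa\|X_i\|^2$. Also $\sum_jv_jv_j^\top\preceq\Xi$.

With $r_t=\alpha(tv_i+\sum_{j\ne i}\epsilon_jv_j)$, we have
$$\mathbb E\,\epsilon_i\Phi_u(X_iw)=\frac\alpha2\int_{-1}^1\mathbb E\big\langle v_i,X_i^\top\nabla_u(X_i(w_0+r_t))\big\rangle\,dt.$$
The second vector in this inner product equals $v_i$ unless $|\langle a,r_t\rangle|\ge|\langle a,w_0\rangle|$ for one of the nonzero vectors $a=X_i^\top gu$. For fixed $u$ and $g$, put $s^2=a^\top\Xi a$. This event has probability at most
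$$\mathbb P\big(|\langle a,w_0\rangle|\le\sqrt\alpha\,s\big)+\mathbb P\big(|\langle a,r_t\rangle|\ge\sqrt\alpha\,s\big)\le\sqrt\alpha+\alpha\le2\sqrt\alpha.$$
Both vectors have norm at most $\|X_i\|$. A union bound over $g$ gives
$$\mathbb E\,\epsilon_i\Phi_u(X_iw)\ge\alpha(\kappa-4n\sqrt\alpha)\|X_i\|^2=\tfrac12\alpha\kappa\|X_i\|^2.$$

Sum over $i$, and use (7), (F2) and $\mathbb E\|w\|^2\le2nQ$. We obtain
$$\tfrac12\alpha\kappa\,nQ\le2\,\mathbb E\big[\|w\|Z\big]\le4\sqrt{nQ}\,\mathsf R_S.$$
This bounds $\Gamma_S$ in terms of $G$ alone. ∎

### B.4 The upper bound on the gain in Theorem 6.2

By Proposition 6.1, we may assume that $\ell=\log m$ exceeds a large constant. Write the two patches of $x_i$ as $b_i\pm a_i$. Then $\Sigma=\sum_i(a_ia_i^\top+b_ib_i^\top)$ and $\operatorname{Tr}\Sigma=Q/2$.

By (2), $f_w(x_i)-f_{-w}(x_i)=\langle w,b_i\rangle$, so (F2) gives $\mathsf R_S^2\ge\frac18\sum_i\|b_i\|^2$. If $\sum_i\|b_i\|^2\ge\ell^{-1/2}\operatorname{Tr}\Sigma$, then $\Gamma_S\le16\sqrt\ell$ and we are done. Assume the opposite inequality.

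**Choosing a spectral window.** Since $\Sigma$ has rank at most $2m$, its eigenvalues below $\operatorname{Tr}\Sigma/(4m)$ carry at most half of the trace. Cover the remaining ones by at most $C\ell/\log\ell$ disjoint windows of the form $(\ell^{-1/4}\lambda,\lambda]$.

Call a window with spectral projection $P$ *bad* if $\sum_i\|Pb_i\|^2>4\ell^{-1/2}\operatorname{Tr}(P\Sigma)$. The bad windows carry at most a quarter of the trace. Some other window therefore has $\tau:=\operatorname{Tr}(P\Sigma)\ge cQ\log\ell/\ell$. After applying its projection to the data, we have
$$\ell^{-1/4}\lambda P\preceq\Sigma\preceq\lambda P,\qquad\operatorname{Tr}\Sigma=\tau,\qquad\sum_i\|b_i\|^2\le4\ell^{-1/2}\tau.$$

**Applying Lemma B.1.** Let $I$ be the set of indices with $a_i\ne0$ and $\|a_i\|^2\ge16\ell^{1/4}\|b_i\|^2$. For large $\ell$,
$$\sum_{i\in I}\|a_i\|^2\ge\tau-(1+16\ell^{1/4})\sum_i\|b_i\|^2\ge\tau/2.$$
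Take $\alpha=1/8$ and $A_0=\Sigma^{1/2}$. Let $B_i=\alpha\widehat{A_0a_i}\,a_i^\top$ for $i\in I$, and $B_i=0$ otherwise. These matrices satisfy the hypothesis of the lemma.

For $i\in I$, we have $\|A_0b_i\|\le\|A_0a_i\|/4$. So for $x=a_i\pm b_i$,
$$\langle\widehat{A_0a_i},\widehat{A_0x}\rangle\ge\tfrac12,\qquad\langle a_i,x\rangle\ge\tfrac34\|a_i\|^2.$$
The summand in the lemma is even in $x$, and is therefore at least $\frac3{128}\|a_i\|^2$ for both patches. Since $\|A_0\|^2=\tau$, we get $\mathsf R_S^2\ge c\tau\ge cQ\log\ell/\ell$. ∎

## C Proofs for the Examples

Let $G$ act orthogonally on $V=\mathbb R^d$. A *sign space* is a nonzero subspace
$$e=\{v\in V:hv=\chi(h)v\text{ for all }h\in H\},$$
where $H\le G$ is an elementary Abelian 2-group and $\chi:H\to\{\pm1\}$ is a nontrivial character.

### C.1 Masks

Fix a sign space $e$ and a unit vector $p\in e$. For $\beta,\mu\in(0,1)$, a *$(\beta,\mu)$-mask* is a random vector $q$ with $\|q\|\le1$ and the following property. For each $z\in V$, with probability at least $1-\beta$,
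$$\sum_{h\in H}\sigma\big(\langle z,hq\rangle+\langle v,hp\rangle\big)=\sum_{h\in H}\sigma(\langle z,hq\rangle)\quad\text{for all }\|v\|\le\mu\|P_e^\perp z\|.\tag{8}$$

**Lemma C.1.** *If $|H|=2$, a $(\beta,\beta/(2\sqrt d))$-mask exists for every $\beta$. In general, there are pairs $(\beta,\mu)$ with $\beta\log(3/(\beta\mu))$ arbitrarily small such that every sign space in $V$ has a $(\beta,\mu)$-mask.*

*Proof.* We may assume $P_e^\perp z\ne0$. Decompose $e^\perp=\bigoplus_{\psi\ne\chi}V_\psi$ according to the characters of $H$. For $q\in e^\perp$, we can write $\langle z,hq\rangle=\sum_{\psi\ne\chi}y_\psi\psi(h)$. Suppose that some $\psi$ satisfies
$$|y_\psi|\ge\sum_{\psi'\ne\psi}|y_{\psi'}|+\|v\|.\tag{9}$$
Then, on both sides of (8), the ReLU multiplies its argument by $\frac12(1+\operatorname{sgn}(y_\psi)\psi(h))$. The two sides differ by
$$\tfrac12\langle v,p\rangle\sum_h\big(1+\operatorname{sgn}(y_\psi)\psi(h)\big)\chi(h).$$
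This is zero, because $\chi$ differs from both $1$ and $\psi$. It therefore suffices to ensure (9).

If $|H|=2$, there is only one $\psi$. Take $q$ uniform in the unit ball of $e^\perp$ and use (F5).

In general, let $n=|G|$, let $L$ be large, and take $q=n^{-1}\sum_{\psi\ne\chi}\exp(-\xi_\psi)\,q_\psi$. Here $q_\psi$ is uniform in the unit ball of $V_\psi$, $\xi_\psi$ is uniform on $[0,L]$, and all are independent. Let $y_1\ge y_2\ge\cdots$ be the sorted values $|y_\psi|$, padded with zeros. In the following estimates, implied constants depend only on $n$ and $d$.

The projection of $z$ onto some $V_\psi$ has norm at least $\|P_e^\perp z\|/n$. By (F5), except with probability $O(L^{-2})$,
$$y_1\ge(nL)^{-2}\exp(-L)\,\|P_e^\perp z\|.$$
Given the $q_\psi$, the logarithms of the nonzero $|y_\psi|$ are independent and uniform on intervals of length $L$. Union bounds over pairs and triples give
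$$\mathbb P\big(y_2>(1-1/L)y_1\big)=O(L^{-2}),\qquad\mathbb P\big(y_3>y_1/(2nL)\big)=O(L^{-2}\log^2L).$$
Outside these events, $y_1-\sum_{t\ge2}y_t\ge y_1/(2L)$. We obtain a mask with $\mu=\exp(-L)/(2n^2L^3)$ and $\beta=O(L^{-2}\log^2L)$. Let $L\to\infty$. ∎

### C.2 The multiscale construction

Let $e_1,\dots,e_T$ be sign spaces in distinct $G$-orbits, with subgroups $H_t$ and unit vectors $p_t\in e_t$. Suppose each orbit consists of $\omega$ subspaces, and let $\mathcal E$ be the union of the orbits. Suppose that for some $\gamma\in(0,1]$,
$$\|P_e^\perp z\|^2+\|P_{e'}^\perp z\|^2\ge2\gamma^2\|z\|^2\quad\text{for all }z\text{ and all distinct }e,e'\in\mathcal E.\tag{10}$$
If $T=1$, let $\Lambda^2=\big\||G|^{-1}\sum_g(gp_1)(gp_1)^\top\big\|_{2\to2}$. Otherwise let $\Lambda=1$. Inputs and filters will be $d\times c_0$ matrices, with $G$ acting on each column.

**Proposition C.2.** *For every integer $J\ge2$, there are an admissible distribution and an integer $m_0$ such that*
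$$\mathbb E\,\mathsf R_S\le C\sqrt m\,\Big(\frac{\Lambda}{\sqrt J}+\frac1{\omega\sqrt T}\Big)\qquad\text{for all }m\ge m_0.$$
*If all $H_t$ have order two, then $m_0\le K^{CJ}$, where $K=Jd|\mathcal E|/\gamma$. The term $1/(\omega\sqrt T)$ can be omitted if the filters are restricted so that every column $v$ satisfies $\|P_e^\perp v\|\ge\gamma\|v\|$ for all $e\in\mathcal E$.*

*Proof.* Since $\Lambda^2\ge1/d$, we have $1/K\le\Lambda/\sqrt J$. Errors of size $C\sqrt m/K$ are therefore acceptable.

**Parameters.** Choose a $(\beta,\mu)$-mask for each pair $(e_t,p_t)$, and set
$$\delta=K^{-2},\qquad R=\lceil8K^{10}\beta^{-3}\mu^{-2}\rceil,\qquad m_0=R^{2J+4}.$$
By Lemma C.1, we can choose the masks so that
$$\beta\log R\le K^{-5}.\tag{11}$$
If all $H_t$ have order two, $\beta=cK^{-6}$ works, and then $R\le K^C$.

**The distribution.** Split the channels into $J$ blocks, where block $j$ has $R^j$ channels. The blocks before $j$ have at most $2R^{j-1}$ channels in total. Draw a level $j\in\{1,\dots,J\}$ and a type $t\in\{1,\dots,T\}$ uniformly and independently. Given these, draw independently:

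- $a$, uniform on the unit sphere of block $j$;
- $b$, uniform in the unit ball of all earlier blocks together, with $b=0$ if $j=1$;
- $q$, the mask for $(e_t,p_t)$.

The input is
$$x=p_ta^\top+x',\qquad x'=\delta\,qb^\top.$$
Then $1\le\|x\|^2\le2$. Multiplying $x$ by a uniform element of $G$ makes the distribution invariant and changes no value $f_W(x)$, so we omit this step. Below, functions of a sample may depend on the whole record $(j,t,a,b,q)$. The *contribution* of a class is $\mathbb E\sup|\sum_i\epsilon_i\phi_i|$, where $\phi_i$ is the value on the $i$th record.

**Decomposing a filter.** Let $W=(W_1,\dots,W_J)$ with $\|W\|\le1$. Write $f_W=\sum_{e\in\mathcal E}f_W^e$, where
$$f_W^e(x)=\frac1{|G|}\sum_{g:\ ge_t=e}\sigma(\langle W,gx\rangle).$$
Let $j_0$ be the first index with $\|W_{j_0}\|\ge\delta$, or $j_0=J$ if there is none. Let $e_*\in\mathcal E$ minimize $\|P_e^\perp W_{j_0}\|$. If $j_0<J$, summing (10) over the columns gives
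$$\|P_e^\perp W_{j_0}\|\ge\gamma\delta\qquad\text{for all }e\ne e_*.\tag{12}$$
Now $f_W(x)$ is the sum of five terms:
$$\begin{aligned}
&\text{(I)}\ \ \mathbf 1_{j<j_0}f_W(x),&&\text{(II)}\ \ \mathbf 1_{j>j_0}\sum_{e\ne e_*}f_W^e(x'),\\
&\text{(III)}\ \ \mathbf 1_{j=j_0}f_W(x),&&\text{(IV)}\ \ \mathbf 1_{j>j_0}f_W^{e_*}(x),\\
&\text{(V)}\ \ \mathbf 1_{j>j_0}\sum_{e\ne e_*}\big(f_W^e(x)-f_W^e(x')\big).
\end{aligned}$$
For restricted filters, (12) holds for every $e$. In that case we single out no $e_*$, and (IV) is absent.

**Terms (I) and (II).** On a level $j<j_0$, the value $f_W(x)$ depends only on $(W_1,\dots,W_j)$, which has norm at most $\sqrt J\delta$. Applying (F1) to each level, (I) contributes at most $CJ\delta\sqrt m$. Since $\|x'\|\le\delta$, applying (F1) to each pair $(j,e)$ shows that (II) contributes at most $2J|\mathcal E|\delta\sqrt m$. Both bounds are at most $C\sqrt m/K$.

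**Terms (III) and (IV).** Fix $j_0$, $e_*$ and the sign of the Rademacher sum. Let $Y$ be the resulting one-sided supremum over all $\|W\|\le1$.

In (IV), only one type of sample occurs, and only a fraction $1/\omega$ of the group elements. By (F1), $\mathbb EY\le\omega^{-1}\sqrt{2m/T}$.

In (III), (F1) gives $\mathbb EY\le\sqrt{2m/J}$, which suffices when $T>1$. When $T=1$, we have $|G|^{-1}\sum_g\|W_{j_0}^\top gp_1\|^2\le\Lambda^2$. For every $\lambda>0$, it follows that
$$Y\le\lambda\Lambda^2+\frac1{|G|}\sum_g\sup_{\|W\|\le1}\Big[\pm\sum_{i:\,j_i=j_0}\epsilon_i\sigma(\langle W,gx_i\rangle)-\lambda\|W_{j_0}^\top gp_1\|^2\Big].$$
Remove $\sigma$ using (F1). Since $\langle W,gx_i\rangle=\langle W_{j_0}^\top gp_1,a_i\rangle+\langle W,gx_i'\rangle$, the bracket is then at most
$$\frac1{4\lambda}\Big\|\sum_{i:\,j_i=j_0}\epsilon_ia_i\Big\|^2+\Big\|\sum_{i:\,j_i=j_0}\epsilon_ix_i'\Big\|.$$
Its expectation is at most $m/(4\lambda J)+\delta\sqrt{m/J}$. Optimizing $\lambda$ gives $\mathbb EY\le(\Lambda+\delta)\sqrt{m/J}$.

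It remains to take the maximum over at most $2K$ such variables $Y$ for each term. On a sample of level $j$, every function involved is bounded by $\|W_ja\|+\delta$. Its second moment is thus at most $2/R+2\delta^2\le4K^{-4}$. By (F3) and $m\ge m_0$, we get $\operatorname{Var}Y\le CmK^{-4}$. Therefore
$$\mathbb E\max Y\le\max\mathbb EY+\Big(\sum\operatorname{Var}Y\Big)^{1/2}\le\max\mathbb EY+C\sqrt m/K.$$

**Term (V).** Fix a level $j\ge2$ and $e\in\mathcal E$. Let $\Delta_W=f_W^e(x)-f_W^e(x')$ on samples of level $j$, and $\Delta_W=0$ on other samples. By (12), we need only consider filters with $\|P_e^\perp W_{<j}\|\ge\gamma\delta$, where $W_{<j}=(W_1,\dots,W_{j-1})$. We claim that each of them satisfies
$$\mathbb E\Delta_W^2\le5\beta R^{-j}.\tag{13}$$

Condition on the level being $j$ and on the type $t$. Put $v=W_ja$, $z=\delta W_{<j}b$ and $\theta=(\beta R^j)^{-1/2}$. Then $\langle W,gx\rangle=\langle z,gq\rangle+\langle v,gp_t\rangle$.

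The set $\{g:ge_t=e\}$ is a union of cosets $gH_t$. Hence $\Delta_W$ is a combination of coset averages with nonnegative weights of sum at most one. Each coset average has absolute value at most $\|v\|$. By convexity, it suffices to bound the second moment of one of them.

Apply (8) to $g^{-1}z$ and $g^{-1}v$, noting that $\|P_{e_t}^\perp g^{-1}z\|=\|P_e^\perp z\|$. The coset average is zero unless one of the following events occurs.

1. The mask fails for $g^{-1}z$. This has probability at most $\beta$.
2. We have $\|P_e^\perp z\|<\theta/\mu$. Some row of $P_e^\perp W_{<j}$ has norm at least $\gamma\delta/\sqrt d$. By (F5), this event has probability at most
$$\frac{2\theta\sqrt{2dR^{j-1}}}{\mu\gamma\delta^2}\le\frac{2K^5}{\mu}\sqrt{\frac2{\beta R}}\le\beta.$$
3. We have $\|v\|>\theta$.

The first two events are independent of $v$. By (F5), the second moment is at most
$$2\beta\,\mathbb E\|v\|^2+\theta^{-2}\,\mathbb E\|v\|^4\le5\beta R^{-j}.$$
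This proves (13).

The function $\Delta_W$ is bounded by $1$ and is 3-Lipschitz in at most $2dR^j$ parameters. Apply (F4) with $s^2=5\beta R^{-j}$, for which $\log(3/s)\le CJ\log R$. The pair $(j,e)$ contributes at most $C(\sqrt{m\beta K\log R}+KR^{J+1})$. There are at most $K$ pairs. By (11) and $m\ge R^{2J+4}$, their total is at most $C\sqrt m/K$.

Adding the five contributions proves the proposition. ∎

### C.3 Proof of Theorems 5.1, 5.2 and 6.2

Samples from an admissible distribution have $Q\ge m$. A bound $\mathbb E\,\mathsf R_S\le\sqrt{m/\Gamma}$ therefore yields a sample with gain at least $\Gamma$.

**Theorem 5.1(a).** Let $D_N$ act by translations and reflections on the space $V$ of mean-zero functions on $\mathbb Z_N$. Let $e_1$ be the space of odd functions, which is the sign space of the reflection $s\mapsto-s$. Its orbit consists of the sign spaces $e$ of the $N$ reflections $r_e$. Thus $T=1$ and $\omega=N$.

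For $e\ne e'$, the product $r_er_{e'}$ is a nontrivial translation. Since $N$ is prime, every $z\in V$ satisfies
$$\tfrac4N\|z\|\le2\sin(\pi/N)\|z\|\le\|r_ez-r_{e'}z\|\le2\big(\|P_e^\perp z\|+\|P_{e'}^\perp z\|\big).$$
The last step uses $P_e^\perp=(I+r_e)/2$. So (10) holds with $\gamma=1/N$.

Take $p_1=(\mathbf 1_{\{1\}}-\mathbf 1_{\{-1\}})/\sqrt2$. Then
$$\frac1{|G|}\sum_g\langle z,gp_1\rangle^2=\frac1{2N}\sum_s(z_{s+1}-z_{s-1})^2\le\frac2N\|z\|^2,$$
so $\Lambda^2\le2/N$. For $J\le N$, we have $K\le N^4$. Proposition C.2 gives $\mathbb E\,\mathsf R_S\le C\sqrt{m/(NJ)}$ for $m\ge N^{CJ}$. ∎

**Theorem 5.1(b).** Let $D_N$ act on $V=\mathbb R^2$, and let $e_1$ be the line reversed by one reflection. Its orbit has $\omega\ge N/2$ lines, at mutual angles at least $\pi/N$. So (10) holds with $\gamma=1/N$. Apply Proposition C.2 with $J=N^2$ and use $\Lambda\le1$. The subgroup $C_N$ acts on the inputs by complex scalars, so its lower bound is (5). ∎

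**Theorem 5.2.** Let $V$ be the space of real functions on $\mathbb F_2^k$. Let $G$ be the group of all maps
$$v(t)\mapsto(-1)^{a(t)}v(t+s),\qquad s\in\mathbb F_2^k,\quad a:\mathbb F_2^k\to\mathbb F_2\text{ affine}.$$
It has order $2^{2k+1}$.

There are $T=2^{\binom k2}$ quadratic forms $\phi(t)=\sum_{i<j}\phi_{ij}t_it_j$. For each of them, let $H_\phi$ consist of the maps
$$v(t)\mapsto\pm(-1)^{\phi(t)+\phi(t+s)}v(t+s).$$
These lie in $G$, because $\phi(t)+\phi(t+s)$ is affine in $t$.

Multiplication by $(-1)^\phi$ conjugates $H_\phi$ to the group of signed translations. Hence $H_\phi$ is an elementary Abelian 2-group. For the character that reads off the sign $\pm$, its sign space is the line spanned by $(-1)^\phi$.

The orbit of this line consists of the $\omega=2^k$ lines spanned by $(-1)^{\phi+a}$ with $a$ linear. Different forms give different orbits, since their difference is not affine. As $\mathcal E$ is a finite set of distinct lines, (10) holds for some $\gamma>0$. Apply Proposition C.2 with
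$$J=\omega^2T=2^{(k^2+3k)/2}\ge2^{(2k+1)^2/8}=|G|^{(\log_2|G|)/8}.$$
It gives $\mathbb E\,\mathsf R_S\le C\sqrt{m/J}$ for all large $m$. ∎

**The lower bound on the gain in Theorem 6.2.** Let $C_2$ swap the coordinates of $V=\mathbb R^2$, and let $e_1$ be spanned by $(1,-1)$. Every column $v$ of a local filter is a multiple of $(1,0)$, so $\|P_{e_1}^\perp v\|=\|v\|/\sqrt2$.

The last statement of Proposition C.2 applies with $\gamma=1/\sqrt2$. It gives $\mathbb E\,\mathsf R_S\le C\sqrt{m/J}$ for $m\ge J^{CJ}$. For large $m$, take $J=\lfloor c\log m/\log\log m\rfloor$. For bounded $m$, the claim follows from $\Gamma_S\ge1/4$. ∎
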